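# Whose Mistake Is It? Separating Label Errors from Model Errors in the Confident Joint

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model disagrees with a label, confident learning (CL) blames the label. Its guarantees accordingly require a model whose confident predictions are correct. We ask whether CL's table of counts, the confident joint, can itself reveal whose mistake a disagreement is. It can when confusions are sparse, and the evidence lies in the examples on which label and model are *both* wrong.

Suppose each of $m$ classes is confusable with about $d$ random others, where $\log m\ll d\ll m$. We give a closed-form procedure that consistently estimates the joint distribution of noisy and true labels, and flags label errors as well as an oracle that knows both error processes. It uses no clean labels, and the model may be confidently wrong on any constant fraction of the data. The procedure succeeds once the number of examples satisfies $n\gg md+d^3$, and we prove that this is necessary. With fewer examples, there are instances on which no method improves on CL. Counting the label errors in each class is cheaper: order $md\log m$ examples suffice.

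## 1 Introduction

Datasets are now routinely audited by models, and the auditors make mistakes too. Confident learning (Northcutt, Jiang, & Chuang, 2021) tabulates given labels against confident predictions and reads the off-diagonal counts as label errors. When its authors inspected 500 flagged ImageNet examples, 58% had a real issue. How many disagreements are the fault of the label, and which ones? Can this be decided without consulting anyone else?

Existing answers rest on one of two resources. The first is a model that is right somewhere: on all confident examples, as in the theory of CL, or on anchor points (Liu & Tao, 2016; Patrini et al., 2017). The second is a third opinion (Zhu, Song, & Liu, 2021), since two noisy labels do not identify the noise in general (Liu, Cheng, & Zhang, 2023).

We use a different resource, the *sparsity* that Northcutt et al. vary in their experiments. Suppose that some foxes are labeled *dog*, and that the model sometimes calls a fox a *cat*. Then a few examples will be labeled *dog* and predicted *cat*. If the (*dog*, *fox*) disagreements were instead dogs that the model got wrong, they would leave no such trace. Faint entries of the confident joint thus record who is responsible for the large ones. Our method follows three principles: (a) **Count**, to separate heavy cells from light ones, (b) **Trace** the light cells back to the heavy cells that produced them, and (c) **Split** each heavy cell between label and model.

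This paper makes two contributions. First, we prove that the method recovers the joint and matches the oracle detector although the model's error rate does not vanish. The guarantee holds for $\log m\ll d\ll m$, including the range $d\gg\sqrt m$, where many traces overlap in a typical cell. Second, we prove that its sample requirement is optimal, and that counting errors can take far fewer examples than finding them. We know of no earlier guarantee of either kind for one noisy label and one fallible prediction.

Section 2 sets up the problem, Section 3 gives the method, and Section 4 states the guarantees. An example (Section 5), related work (Section 6) and open questions (Section 7) follow. Proofs are in the Appendix.

## 2 Framework and Problem Set-up

Each example has a latent true label $y^*\in[m]$, a given label $\tilde y$, and a bin $\hat y$. In CL, $\hat y$ is the most probable class among those whose predicted probability reaches its class threshold. The confident joint $C_{ij}$ counts the examples with $\tilde y=i$ and $\hat y=j$.

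We treat the model and thresholds as fixed, for instance fitted on other data. Examples that reach no threshold may be dropped or assigned their most probable class. We write $Q_{ik}=p(\tilde y=i,y^*=k)$ for the joint of the retained examples.

**Assumptions.** As in CL, label noise is class-conditional, so $\tilde y$ and $\hat y$ are independent given $y^*$. We write their law as

$$p(\tilde y=i,\;y^*=k,\;\hat y=j)=\rho_kA_{ik}B_{kj}/Z,\qquad A_{kk}=B_{kk}=1,$$

where $Z$ is a normalizer. The matrix $A$ holds the odds of each labeling mistake, and $B$ holds the odds of each model mistake. Fix a constant $K\ge2$ and let $q=d/m$.

**Condition 1 (Sparse Confusions).** *Off the diagonal, $A_{ik}=\alpha_ku_{ik}/d$ and $B_{kj}=\beta_kv_{kj}/d$, where:*

1. *The class parameters $\rho_k,\alpha_k,\beta_k\in[1/K,K]$ are arbitrary and fixed.*
2. *Each cell $(i,j)$ with $i\ne j$ is confusable ($\omega_{ij}=1$) with probability $q$. Given $\omega_{ij}=1$, the weights $(u_{ij},v_{ij})$ have law $\nu$. On all other cells, including the diagonal, $\omega_{ij}=u_{ij}=v_{ij}=0$.*
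3. *Variables attached to different unordered pairs $\{i,j\}$ are independent.*
4. *For $(U,V)\sim\nu$, we have $0\le U,V\le K$, $\;U+V\ge1/K$, and $\mathbb EU=\mathbb EV=1$.*

**Condition 2 (Distinct Profiles).** *$\kappa:=\mathbb E(U-V)^2\ge1/K$.*

Class $k$ has label error rate about $\alpha_k/(1+\alpha_k)$ and model error rate about $\beta_k/(1+\beta_k)$. Either may exceed one half. Labels and model may err in the same cells, with correlated weights.

Cells $(i,j)$ and $(j,i)$ may depend on each other arbitrarily. In particular, $v_{ij}=u_{ji}$ is allowed, which describes a model that reproduces the label noise (Chen et al., 2019). Condition 2 then asks that the noise be asymmetric.

**Notation.** We call $(\omega,u,v)$ the *instance*. Given the instance, we observe a Poisson number of independent examples with mean $nZ/m$. Since $Z\asymp m$ with high probability, $n$ is the dataset size up to a constant. The counts $C_{ij}$ are then independent Poisson variables with means $\lambda W_{ij}$, where

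$$W_{ij}=\underbrace{f_ju_{ij}}_{\text{only label wrong}}+\underbrace{g_iv_{ij}}_{\text{only model wrong}}+\underbrace{L_{ij}}_{\text{both wrong}}\quad(i\ne j),\qquad W_{ii}=d\rho_i+L_{ii}.\tag{1}$$

Cell $(i,j)$ has probability $W_{ij}/(dZ)$. Table 1 defines the symbols.

*Table 1: Notation.*

| Notation | Definition |
|---|---|
| $\lambda$, $\hat W$ | $\lambda=n/(md)$ and $\hat W=C/\lambda$ |
| $f_k,\ g_k,\ \gamma_k$ | $\rho_k\alpha_k,\ \rho_k\beta_k,\ \rho_k\alpha_k\beta_k$, with averages $\bar f,\bar g,\bar\gamma$ over $k$ |
| $h_{ij}$ | Single errors, $f_ju_{ij}+g_iv_{ij}$ |
| $L_{ij}$ | Double errors, $d^{-1}\sum_k\gamma_ku_{ik}v_{kj}$ |
| $\ell$ | Background level of double errors, $q\bar\gamma$ |
| $\langle M,M'\rangle$ | $(md)^{-1}\sum_{i,j}M_{ij}M'_{ij}$ |
| $\lvert M\rvert_1,\ \lvert M\rvert_2$ | $(md)^{-1}\sum_{i,j}\lvert M_{ij}\rvert$ and $\langle M,M\rangle^{1/2}$ |
| $M\circ M'$, $[x]_a^b$ | Entrywise product, and $x$ clipped to $[a,b]$ |
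| $\delta,\ \zeta$ | $\delta=\sqrt{(md+d^3)/n}$ and $\zeta=\sqrt{d/m}+1/\sqrt d$ |

Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. Throughout, $K_0\log m\le d\le m/K_0$ for a sufficiently large $K_0=K_0(K)$. Expectations are over the instance and the sample.

**Goal.** Given $C$, $n$, $d$ and $K$, we want to estimate $Q$ in the norm $\|Q\|_1=\sum_{i,k}|Q_{ik}|$ and to find the label errors. The instance, the class parameters and $\nu$ are unknown.

**Definition 1 (Risk).** *A detector is a set $D\subseteq[m]^2$ of flagged cells. Its risk $\mathcal R(D)$ is the probability that a fresh example is flagged but correctly labeled, or unflagged but mislabeled. The oracle risk of an instance is $\mathcal R^*=\min_D\mathcal R(D)$.*

To clean the dataset itself, apply to each half the detector built from the other half.

## 3 Methods

The method has three steps and involves no retraining. All matrices defined in this section, except $\hat Q$, have zero diagonal.

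### 3.1 Count: Separate Heavy Cells from Light Cells

Confusable cells have $W_{ij}\ge K^{-3}$, while the other off-diagonal cells contain only double errors. With $\tau=K^{-3}/2$, set

$$\hat\omega_{ij}=\mathbb 1\{\hat W_{ij}\ge\tau\},\qquad \hat s_{ij}=1-\hat\omega_{ij},\qquad \hat h=\hat\omega\circ\hat W,\qquad \hat\ell=\left[\frac{\sum_{i\ne j}\hat s_{ij}\hat W_{ij}}{(1-q)m^2}\right]_0^{K^3q}.$$

### 3.2 Trace: Follow the Double Errors

If class $k$ is often mislabeled as $i$, the light cells of row $i$ are elevated in the columns confusable with $k$. The first statistic below measures that elevation. The second does the same for model errors.

$$a_{ik}=\hat\omega_{ik}\sum_{j\ne i,k}\hat s_{ij}(\hat W_{ij}-\hat\ell)(\hat\omega_{kj}-q),\qquad b_{kj}=\hat\omega_{kj}\sum_{i\ne j,k}\hat s_{ij}(\hat W_{ij}-\hat\ell)(\hat\omega_{ik}-q).\tag{2}$$

Their targets are $a^*_{ik}=\gamma_ku_{ik}$ and $b^*_{kj}=\gamma_kv_{kj}$. Centering both factors cancels the traces left by other classes. We then normalize:

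$$\hat\gamma_k=\Big[\frac1d\sum_ia_{ik}\Big]_{K^{-3}}^{K^3},\qquad \hat u_{ij}=\big[a_{ij}/\hat\gamma_j\big]_0^K,\qquad \hat v_{ij}=\big[b_{ij}/\hat\gamma_i\big]_0^K.\tag{3}$$

### 3.3 Split and Prune: Assign the Blame

The column totals $c_j=d^{-1}\sum_i\hat h_{ij}$ estimate $f_j+\bar g$. Their average $\bar c=[m^{-1}\sum_jc_j]_0^{2K^2}$ estimates $\bar f+\bar g$. Only the scalar $\bar f$ is missing, and a regression supplies it:

$$\phi=\frac{\langle\hat h-\bar c\,\hat v,\ \hat u-\hat v\rangle}{\max\{\langle\hat u-\hat v,\ \hat u-\hat v\rangle,\ 1/K\}},\qquad \hat f_j=[c_j-\bar c+\phi]_0^{K^2}.\tag{4}$$

We flag the cells in which the label is estimated to be responsible for at least half of the single errors:

$$\hat D=\{(i,j):\ i\ne j,\ \ 2\hat f_j\hat u_{ij}\ge\hat h_{ij}\}.$$

Every light cell is flagged, because both sides vanish there.

**Estimate the joint.** Let $\hat Z=\max\{d^{-1}\sum_{i,j}\hat W_{ij},\,m/K\}$, and set

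$$\hat Q_{ij}=\frac{(\hat f_j+\hat\gamma_j)\,\hat u_{ij}}{d\hat Z}\qquad(i\ne j).$$

Choose $\hat Q_{ii}$ so that row $i$ sums to $\sum_j\hat W_{ij}/(d\hat Z)$. Finally, replace $\hat Q$ by a probability matrix nearest to it in $\|\cdot\|_1$.

**A variant for counting.** To estimate only $\eta_k=p(y^*=k,\tilde y\ne k)$, split the examples at random into three parts, each with $\lambda/3$ in place of $\lambda$.

- From part 1, compute $\hat\omega,\hat h,\hat\ell,\hat\gamma,c_j,\bar c$ and $\hat Z$.
- From each of parts 2 and 3, compute $\hat u$ and $\hat v$ without clipping, using $\hat\omega,\hat\ell,\hat\gamma$ from part 1.
- In each inner product of (4), use part 2 on the left and part 3 on the right.

Output $\hat\eta_k=(\hat f_k+\hat\gamma_k)/\hat Z$.

**Complexity.** Given $C$, the method takes two $m\times m$ matrix products and $O(m^2)$ further operations.

## 4 Theory

We first show that the method works, then that no method needs fewer examples, and finally that counting is cheaper. Conditions 1 and 2 are assumed unless stated otherwise.

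### 4.1 Finding Label Errors with a Fallible Model

Let $a^\circ,b^\circ$ be the statistics (2) computed with the true $\omega$ and $\ell$. Let $\bar a,\bar b$ be their expectations given the instance.

**Lemma 1 (Traces).** *We have $\mathbb E|\bar a-a^*|_2^2\lesssim\zeta^2$ and $\mathbb E|a^\circ-\bar a|_2^2\lesssim\delta^2$. The same bounds hold for $b$.*

A typical light cell mixes about $d^2/m$ traces. The first bound shows that their interference nevertheless vanishes as long as $d\ll m$. The second bound is the cost of reading one trace against this background.

**Theorem 1 (Recovery).** *The method of Section 3 satisfies*

$$\mathbb E\|\hat Q-Q\|_1+\mathbb E\big[\mathcal R(\hat D)-\mathcal R^*\big]\ \lesssim\ \sqrt{\frac{md+d^3}{n}}+\sqrt{\frac dm}+\frac1{\sqrt d}.$$

**Corollary 1.1 (Almost Exact Label Errors).** *If $UV=0$ almost surely, so that each confusion belongs either to the labels or to the model, then $\mathbb E\,\mathcal R(\hat D)\lesssim\delta+\zeta$.*

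By comparison, CL's default detector flags every off-diagonal cell. Its risk is at least $p(\tilde y=y^*\ne\hat y)$, a constant, however large the dataset.

### 4.2 The Sample Size Is Optimal

Let $\psi(x)=1-\sqrt{1-e^{-x}}$. This function is positive, decreasing and convex, with $\psi(0)=1$.

**Theorem 2 (Lower Bound).** *Let $\rho_k=1$ and $\alpha_k=\beta_k=\alpha$ for all $k$. Let all ordered pairs be independent, and let $V=2-U$.*

*(i) If $U$ is uniform on $\{0,2\}$, then every detector $D$ computed from $C$ satisfies*

$$\mathbb E\,\mathcal R(D)\ \ge\ \frac{\alpha}{(1+\alpha)^2}\ \psi\!\left(\frac{K_1n}{md+d^3}\right)-O(d^{-1/2}),$$

*where $K_1$ depends only on $K$.*

*(ii) For a suitable four-point law of $U$, every estimator $Q'$ computed from $C$ satisfies $\mathbb E\|Q'-Q\|_1\gtrsim\min\{1,\delta\}$.*

In setting (i), the risk of CL tends to $\alpha/(1+\alpha)^2$. Thus CL is asymptotically optimal there when $n\ll md+d^3$, whereas our risk tends to zero when $n\gg md+d^3$. Part (ii) shows that the estimation rate in Theorem 1 is optimal whenever $\zeta\le\delta\le1$.

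If the model outputs one-hot probabilities, $C$ contains all the information in CL's two inputs. The lower bounds therefore apply, in the worst case, to any method based on given labels and predicted probabilities.

**Corollary 2.1 (Sample Complexity).** *Fix $K$, and let $m\to\infty$ with $d/\log m\to\infty$ and $d/m\to0$. The following are equivalent:*

1. *$n/(md+d^3)\to\infty$.*
2. *Some estimator has $\mathbb E\|Q'-Q\|_1\to0$, uniformly under Conditions 1 and 2.*
3. *Some detector has $\mathbb E[\mathcal R(D)-\mathcal R^*]\to0$, uniformly under Conditions 1 and 2.*

Condition 2 cannot be dropped. Suppose $U=V$, $\rho_k=1$, $\alpha_k=\alpha$ and $\beta_k=\beta$. Then $A=I+\alpha u/d$ and $B=I+\beta u/d$ commute. Exchanging $\alpha$ and $\beta$ leaves $W=dAB$, and hence the law of $C$, unchanged. Yet it moves the limiting label error rate from $\alpha/(1+\alpha)$ to $\beta/(1+\beta)$.

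### 4.3 Counting Is Cheaper than Finding

**Theorem 3 (Per-Class Counts).** *If $n\ge K_0\,md\log m$, the counting variant satisfies*

$$\mathbb E\sum_k|\hat\eta_k-\eta_k|\ \lesssim\ \sqrt{\frac{md}{n}}+\sqrt{\frac dm}+\frac1{\sqrt d}.$$

The $d^3$ term has disappeared. In the range $md\log m\ll n\ll d^3$, one can estimate how many members of each class are mislabeled. By Theorem 2, one cannot in general locate them any better than CL does.

## 5 A Worked Example

This paper reports no experiments. Table 2 gives the limits in setting (i) of Theorem 2 with $\alpha=1/4$. Labels and model are each wrong 20% of the time. Only the label is wrong on 16% of examples, only the model on 16%, and both on 4%.

*Table 2: Limits as $m\to\infty$ with $\log m\ll d\ll m$.*

| Detector | Flagged | Precision | Recall | Risk |
|---|---|---|---|---|
| CL, any $n$ | 36% | 5/9 | 1 | 0.16 |
| Any detector, $n\ll md+d^3$ | | | | at least 0.16 |
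| Section 3, $n\gg md+d^3$ | 20% | 1 | 1 | 0 |

The 4% of examples with double errors decide the attribution of the other 32%.

## 6 Related Work

**Confident learning.** The confident joint and the sparsity statistic are due to Northcutt, Jiang, and Chuang (2021), building on Northcutt, Wu, and Chuang (2017). Their theorems allow errors in the predicted probabilities under conditions that keep every example in its correct bin, which is the case $B=I$. We study bins that remain wrong at a constant rate.

**Label noise estimation.** Anchor-point and irreducibility methods need nearly pure regions (Liu & Tao, 2016; Patrini et al., 2017; Katz-Samuels, Blanchard, & Scott, 2019). Minimum-volume methods need sufficiently scattered posteriors (Li et al., 2021). Applied to our bins, the anchor-point and minimum-volume estimators both return the column-normalized $C$, and so count model errors as label noise. Han et al. (2018) exploit a sparsity pattern supplied by humans, whereas ours is unknown.

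**Multiple views.** Three conditionally independent, informative labels identify the noise by Kruskal's (1977) theorem (Zhu et al., 2021; Liu et al., 2023). Two binary tests suffice given two populations (Hui & Walter, 1980), and pairwise tables can suffice given many annotators (Ibrahim et al., 2019). We use one table from one population.

**Sparse matrix factorization.** This is the closest mathematical work. Zheng, Riccietti, and Gribonval (2021) and Krone and Kubjas (2021) study uniqueness of exact factorizations. Neyshabur and Panigrahy (2013) recover random signed factors of small polynomial degree from their exact product, and Arora et al. (2014) recover sparse random layers from correlations. The large diagonal specific to label noise lets us reach nearly linear degree, work from sampled counts, and determine the sample complexity.

**Techniques.** Statistic (2) is a local version of the signed triangle count of Bubeck et al. (2016). Correlating a residual with an estimated support is familiar from sparse coding (Arora et al., 2015). The lower bound uses Assouad's method (Tsybakov, 2009).

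## 7 Conclusion and Future Work

The confident joint records the model's mistakes alongside the dataset's, and under sparse confusions the two can be separated. Doing so is possible exactly when $n\gg md+d^3$, while counting errors can take much less.

Our confusion graph is random, whereas real ones are clustered, and we have not optimized constants. The term $\zeta$ does not decrease with $n$, so we do not obtain consistency at bounded degree or at fixed sparsity. We also do not claim that $md\log m$ is optimal for counting. These questions, and an evaluation on human-verified label errors, remain open.

## References

- Arora, S., Bhaskara, A., Ge, R., & Ma, T. (2014). Provable bounds for learning some deep representations. *ICML*.
- Arora, S., Ge, R., Ma, T., & Moitra, A. (2015). Simple, efficient, and neural algorithms for sparse coding. *COLT*.
- Bubeck, S., Ding, J., Eldan, R., & Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*.
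- Chen, P., Liao, B., Chen, G., & Zhang, S. (2019). Understanding and utilizing deep neural networks trained with noisy labels. *ICML*.
- Han, B., et al. (2018). Masking: A new perspective of noisy supervision. *NeurIPS*.
- Hui, S. L., & Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*.
- Ibrahim, S., Fu, X., Kargas, N., & Huang, K. (2019). Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. *NeurIPS*.
- Katz-Samuels, J., Blanchard, G., & Scott, C. (2019). Decontamination of mutual contamination models. *JMLR*.
- Krone, R., & Kubjas, K. (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*
- Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Li, X., Liu, T., Han, B., Niu, G., & Sugiyama, M. (2021). Provably end-to-end label-noise learning without anchor points. *ICML*.
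- Liu, T., & Tao, D. (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI*.
- Liu, Y., Cheng, H., & Zhang, K. (2023). Identifiability of label noise transition matrix. *ICML*.
- Neyshabur, B., & Panigrahy, R. (2013). Sparse matrix factorization. arXiv:1311.3315.
- Northcutt, C. G., Jiang, L., & Chuang, I. L. (2021). Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 70.
- Northcutt, C. G., Wu, T., & Chuang, I. L. (2017). Learning with confident examples: Rank pruning for robust classification with noisy labels. *UAI*.
- Patrini, G., Rozza, A., Menon, A. K., Nock, R., & Qu, L. (2017). Making deep neural networks robust to label noise. *CVPR*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zheng, L., Riccietti, E., & Gribonval, R. (2021). Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235.
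- Zhu, Z., Song, Y., & Liu, Y. (2021). Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*.

## Appendix A. Theorems and Proofs

Let $s_{ij}=1-\omega_{ij}$ and $G_{ij}=\omega_{ij}-q$ for $i\ne j$, with zero diagonals. Transposition exchanges the roles of label and model and preserves our conditions. Every bound proved for $a$ therefore holds for $b$.

**Averages.** Put $u_{+k}=d^{-1}\sum_iu_{ik}$ and $v_{k+}=d^{-1}\sum_jv_{kj}$. Then

$$Q_{ik}=\frac{u_{ik}(f_k+\gamma_kv_{k+})}{dZ}\quad(i\ne k),\qquad Z=\sum_k\rho_k(1+\alpha_ku_{+k})(1+\beta_kv_{k+})\ge\frac mK.\tag{5}$$

Summing variances over independent pairs gives

$$\mathbb E(u_{+k}-1)^2+\mathbb E(v_{k+}-1)^2+\mathbb E\Big(\frac1d\sum_ih_{ik}-f_k-\bar g\Big)^2\lesssim\frac1d.\tag{6}$$

For $i\ne j$, the summands of $L_{ij}$ are independent, of size $O(1/d)$, and nonzero with probability at most $q^2$. Also $\mathbb EL_{ij}=\ell+O(q/m)$. Hence

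$$\mathbb EL_{ij}\lesssim q,\qquad \mathbb E(L_{ij}-\ell)^2\lesssim mq^2/d^2=1/m.\tag{7}$$

Both bounds also hold for $L_{ij}^{(k)}$, the sum with its $k$-th term omitted. Moreover, $L_{ij}$ is independent of $\omega_{ij}$.

**The good event.** Let $\mathcal G$ be the event that all row and column sums of $\omega$ are at most $2d$, and that $(\omega^2)_{ij}\le d/(8K^8)$ for all $i\ne j$. These quantities are binomial with means at most $d$ and $dq$ respectively. For large $K_0$, Chernoff bounds give

$$\mathbb P(\mathcal G^c)\le2me^{-d/3}+m^22^{-d/(8K^8)}\le m^{-2}.$$

On $\mathcal G$ the following hold:

- $L_{ij}\le\tau/4$ and $W_{ij}\lesssim1$ for $i\ne j$, and $L_{ii}\lesssim1$.
- All row and column sums of $W$ are $O(d)$, and $Z\lesssim m$.
- Any $M$ supported on the confusable cells has $|M|_1\le\sqrt2\,|M|_2$.

We write $\mathbb E_{\mathcal G}X=\mathbb E[X\mathbb 1_{\mathcal G}]$.

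### A.1 Proof of Lemma 1 (Traces)

Fix $i\ne k$. Since $W_{ij}=L_{ij}$ whenever $s_{ij}=1$,

$$\bar a_{ik}=\omega_{ik}\sum_{j\ne i,k}s_{ij}\Big(\frac{\gamma_ku_{ik}}{d}v_{kj}+L_{ij}^{(k)}-\ell\Big)G_{kj}.$$

Condition on the pair $\{i,k\}$, with $\omega_{ik}=1$, and on all pairs not containing $k$. This fixes $u_{ik}$, $s_{ij}$ and $L_{ij}^{(k)}$. The summands now depend on the distinct pairs $\{k,j\}$, so they are independent.

We have $\mathbb EG_{kj}=0$ and $\mathbb E[v_{kj}G_{kj}]=q(1-q)$. The conditional mean is therefore

$$a^*_{ik}\,(1-q)\,\frac1m\sum_{j\ne i,k}s_{ij},$$

whose mean squared distance from $a^*_{ik}$ is $O(q^2)$. The conditional variance is at most a constant times

$$\sum_{j\ne i,k}\Big(\frac{q}{d^2}+q\,(L_{ij}^{(k)}-\ell)^2\Big),$$

which has expectation $O(1/d+q)$ by (7). Thus $\mathbb E(\bar a_{ik}-a^*_{ik})^2\lesssim q\zeta^2$.

Given the instance, the variance of $a^\circ_{ik}$ is $\omega_{ik}\lambda^{-1}\sum_js_{ij}L_{ij}G_{kj}^2$. Splitting $L_{ij}$ as above, its expectation is at most a constant times

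$$\frac q\lambda\cdot m\Big(\frac qd+q^2\Big)=q\,\frac{1+dq}{\lambda}=q\delta^2.$$

Sum both bounds over $(i,k)$ and divide by $md=m^2q$. ∎

### A.2 The Cost of Not Knowing the Heavy Cells

**Lemma 2 (Estimated Support).** *If $\delta\le1$, then*

$$\mathbb E_{\mathcal G}\big[\,|a-a^*|_1+|b-b^*|_1+|\hat h-h|_1+|\hat\omega\circ L|_1\big]\lesssim\delta+\zeta.$$

*Proof.* Note that $\lambda\ge1$. Let $e_{ij}=|\hat\omega_{ij}-\omega_{ij}|$ and $\varepsilon=\exp(-\lambda\tau/4)$.

**Claim 1.** *On $\mathcal G$, for $i\ne j$, we have $\mathbb E[e_{ij}(1+\hat W_{ij})\mid\text{instance}]\lesssim\varepsilon W_{ij}$.*

If $\omega_{ij}=1$, then $W_{ij}\ge2\tau$. An error requires $\hat W_{ij}<\tau$, which has probability at most $\exp(-\lambda W_{ij}/8)\le\varepsilon$.

If $\omega_{ij}=0$, then $W_{ij}\le\tau/4$. The Poisson size-bias identity and Markov's inequality give

$$\mathbb E\big[\hat W_{ij}\mathbb 1\{C_{ij}\ge\lambda\tau\}\big]=W_{ij}\,\mathbb P(C_{ij}+1\ge\lambda\tau)\le W_{ij}\exp(1-\lambda\tau+2\lambda W_{ij})\lesssim\varepsilon W_{ij}.$$

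On this error event $1\le\hat W_{ij}/\tau$, which completes the claim.

**Claim 2.** *Summing over distinct $i,j,k$, we have $\mathbb E_{\mathcal G}\sum W_{ik}(W_{ij}+q)(W_{kj}+q)\lesssim md+d^3$.*

By the row and column sums of $W$, the terms containing $q$ contribute $O(qmd^2)=O(d^3)$.

For the remaining term, use the entrywise bound $W\lesssim\omega+\omega^2/d$ off the diagonal and expand. The triangle count $\sum\omega_{ik}\omega_{ij}\omega_{kj}$ has expectation at most $m^3q^3=d^3$.

Every other term is at most $d^{3-r}$ times the trace of a product of $r\in\{4,5,6\}$ factors $\omega$ or $\omega^\top$. On $\mathcal G$ we have $\|\omega\|_{\rm op}\le2d$. Hölder's inequality for Schatten norms thus bounds each such term by $O(\|\omega\omega^\top\|_F^2/d)$. The entries of $\omega\omega^\top$ are binomial, so

$$\mathbb E\|\omega\omega^\top\|_F^2\le m(d+d^2)+m^2(mq^2+m^2q^4)\lesssim md^2+d^4.$$

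This proves the claim.

*Replacing $\hat\omega$ by $\omega$.* Let $a'$ be (2) computed with $\omega$ and $\hat\ell$. The $j$-th terms of $a_{ik}$ and $a'_{ik}$ differ by at most

$$2(e_{ik}+e_{ij}+e_{kj})(\omega_{ik}+e_{ik})(\hat W_{ij}+K^3q)(\omega_{kj}+e_{kj}+q).$$

The three cells are independent given the instance, and $\omega\lesssim W$ entrywise. By Claim 1, the conditional expectation is $O(\varepsilon W_{ik}(W_{ij}+q)(W_{kj}+q))$. Claim 2 now yields

$$\mathbb E_{\mathcal G}|a-a'|_1\lesssim\varepsilon(1+dq)=\varepsilon\lambda\delta^2\lesssim\delta.$$

*Replacing $\hat\ell$ by $\ell$.* We have $a'-a^\circ=(\ell-\hat\ell)S$, where $S_{ik}=\omega_{ik}\sum_js_{ij}G_{kj}$. The conditioning used in Lemma 1 gives $\mathbb E|S|_2^2\le d$. On $\mathcal G$ we also have $|S|_1\lesssim d$.

Let $\ell^\circ=\sum s_{ij}\hat W_{ij}/((1-q)m^2)$, and decompose

$$\hat W_{ij}=(\hat W_{ij}-L_{ij})+(L_{ij}-\ell)+\ell.$$

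The first part contributes variance $O(q/(\lambda m^2))$. The second contributes second moment $O(1/m)$, by (7) and Jensen's inequality. The third contributes $\ell$ up to mean squared error $O(1/m^2)$. Hence $\mathbb E(\ell^\circ-\ell)^2\lesssim1/m$, and Cauchy–Schwarz gives

$$\mathbb E\big[\,|\ell^\circ-\ell|\cdot|S|_2\big]\lesssim\sqrt q.\tag{8}$$

Moreover, $|\hat\ell-\ell|\le|\ell^\circ-\ell|+2m^{-2}\sum e_{ij}\hat W_{ij}$. By Claim 1, the last term has conditional expectation $O(\varepsilon q)$ on $\mathcal G$. Therefore

$$\mathbb E_{\mathcal G}|a'-a^\circ|_1\lesssim\sqrt q+\varepsilon dq\lesssim\zeta+\delta.$$

Together with Lemma 1, this gives the bounds for $a$ and $b$.

Finally, on $\mathcal G$,

$$|\hat h-h|_1+|\hat\omega\circ L|_1\le|e\circ(1+\hat W)|_1+|\omega\circ(\hat W-W)|_1+2|\omega\circ L|_1.$$

Under $\mathbb E_{\mathcal G}$ the three terms are $O(\varepsilon)$, $O(\lambda^{-1/2})$ and $O(q)$. Each is $O(\delta+\zeta)$. ∎

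### A.3 Proof of Theorem 1 (Recovery) and Corollary 1.1

Both losses are bounded, so we may assume $\delta\le1$ and work on $\mathcal G$. Call a nonnegative quantity *small* if its $\mathbb E_{\mathcal G}$ is $O(\delta+\zeta)$. Clipping to an interval that contains the target never increases an error.

*The weights.* By Lemma 2 and (6), the following are small:

$$\frac1m\sum_k|\hat\gamma_k-\gamma_k|,\qquad\frac1m\sum_j|c_j-f_j-\bar g|,\qquad|\bar c-\bar f-\bar g|.$$

We also have

$$|\hat u_{ij}-u_{ij}|\le K^3\big(|a_{ij}-a^*_{ij}|+u_{ij}|\hat\gamma_j-\gamma_j|\big).\tag{9}$$

The columns of $u$ sum to $O(d)$, so $|\hat u-u|_1$ is small. Likewise $|\hat v-v|_1$ is small.

*The regression.* The true counterparts of the inner products in (4) are

$$P=\langle h-(\bar f+\bar g)v,\ u-v\rangle,\qquad P'=\langle u-v,\ u-v\rangle.$$

Averaging $f_j$ and $g_i$ over ordered pairs gives

$$\mathbb EP=\frac{m-1}m\,\mathbb E\big[(\bar fU+\bar gV-(\bar f+\bar g)V)(U-V)\big]=\frac{m-1}m\,\bar f\kappa,\qquad \mathbb EP'=\frac{m-1}m\,\kappa.$$

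By independence across pairs, both have variance $O(1/(md))$.

The quantities $\hat u,\hat v,\bar c,u,v,h$ are bounded. The inner products in (4) therefore differ from $P$ and $P'$ by at most a constant times

$$|\hat h-h|_1+|\hat u-u|_1+|\hat v-v|_1+|\bar c-\bar f-\bar g|,$$

which is small. Since $\kappa\ge1/K$, it follows that $|\phi-\bar f|$ is small. Hence so is $m^{-1}\sum_j|\hat f_j-f_j|$.

*The joint.* Given the instance, each row sum of $\hat W$ has variance $O(d/\lambda)$. Thus $|\hat Z-Z|/m$ is small, as is the total error in the row sums of $\hat Q$. By (5), (6) and the bounds above, the total off-diagonal error is small. The total diagonal error is at most the sum of these two errors. The final projection at most doubles the distance to $Q$.

*The detector.* For $i\ne j$, put $x_{ij}=2f_ju_{ij}-h_{ij}$ and $\hat x_{ij}=2\hat f_j\hat u_{ij}-\hat h_{ij}$. By (1), flagging the cell lowers the risk by $(x_{ij}+L_{ij})/(dZ)$. We measure excess risk in units of $1/(dZ)$.

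- If $\hat x_{ij}\ge0>x_{ij}+L_{ij}$, the excess is at most $|\hat x_{ij}-x_{ij}|$.
- If $\hat x_{ij}<0<x_{ij}+L_{ij}$, then $\hat\omega_{ij}=1$, and the excess is at most $|\hat x_{ij}-x_{ij}|+\hat\omega_{ij}L_{ij}$.
- A diagonal cell contributes at most $L_{ii}\lesssim1$.

No other case contributes. Therefore

$$\mathcal R(\hat D)-\mathcal R^*\lesssim|\hat x-x|_1+|\hat\omega\circ L|_1+1/d,$$

which is small. This proves Theorem 1.

For Corollary 1.1, consider the detector that flags the off-diagonal cells with $v_{ij}=0$. When $UV=0$, it errs only on double errors in confusable or diagonal cells. Hence $\mathbb E\mathcal R^*\lesssim q+1/d\lesssim\zeta$. ∎

### A.4 Proof of Theorem 2 (Lower Bound) and Corollary 2.1

For (i), put $\theta=1$, and let the *hidden bit* of a confusable cell be its value of $U$. For (ii), put $\theta=\min\{1,\delta\}$ and

$$U=1+\sigma/2+\theta\sigma'/4,$$

where $\sigma,\sigma'$ are independent uniform signs, and let the hidden bit be $\sigma'$. Both laws satisfy Conditions 1 and 2, and all nonzero weights are at least $1/4$.

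*One bit is hard to guess.* Fix $i\ne k$ and condition on $\omega_{ik}=1$. Reveal the whole instance except the hidden bit of $(i,k)$. Two equally likely matrices $W^+$ and $W^-$ remain. The squared Hellinger affinity of the corresponding Poisson laws is $e^{-H}$, where

$$H=\lambda\sum_{\text{cells}}\big(\sqrt{W^+}-\sqrt{W^-}\big)^2\le\lambda\sum_{W^+\ne W^-}\frac{(W^+-W^-)^2}{\max\{W^+,W^-\}}.$$

Their total variation distance is at most $\sqrt{1-e^{-H}}$. Any guess of the bit therefore fails with probability at least $\psi(H)/2$.

The entry $W_{ik}$ does not depend on the bit, because $U+V=2$. The only entries that do are $(i,j)$ with $v_{kj}>0$ and $(j,k)$ with $u_{ji}>0$. Each changes by $O(\theta/d)$.

Consider a cell of the first kind with $j\ne i$, and let $M_j=\#\{l\ne k:u_{il}v_{lj}>0\}$. Then $\max\{W^+_{ij},W^-_{ij}\}\gtrsim(1+M_j)/d$. The variable $M_j$ is binomial with $m-3$ trials and success probability $q'\ge q^2/4$. It is independent of $\omega_{ik}$ and $v_{kj}$, and

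$$\mathbb E\frac1{1+M_j}\le\min\Big\{1,\frac1{(m-2)q'}\Big\}\lesssim\frac1{1+dq}.$$

These cells thus contribute to $\mathbb EH$ at most a constant times

$$\lambda\cdot mq\cdot\frac{\theta^2}{d^2}\cdot\frac d{1+dq}=\frac{\theta^2}{\delta^2}.$$

Off-diagonal cells of the second kind are symmetric. The diagonal cells $(i,i)$ and $(k,k)$ have $W\ge d$, and contribute $O(\lambda\theta^2/d^3)=O(\theta^2/\delta^2)$.

By Jensen's inequality, given $\omega_{ik}=1$, every guess fails with probability at least

$$p_0=\tfrac12\,\psi(K_1\theta^2/\delta^2).$$

*Part (i).* Read "$(i,k)\in D$" as the guess $u_{ik}=2$. By (1), each wrong guess adds at least $2\alpha/(dZ)$ to the risk. Hence

$$\mathbb E[Z\,\mathcal R(D)]\ge\frac{2\alpha}d\,m(m-1)\,q\,p_0=2\alpha(m-1)p_0.$$

By (5) and (6), $\mathbb E|Z/m-(1+\alpha)^2|\lesssim d^{-1/2}$. Since $\mathcal R\le1$, the stated bound follows.

*Part (ii).* The event $\mathcal G$ does not depend on the hidden bits. On $\mathcal G$, flipping the bit of $(i,k)$ changes $u_{ik}$ by $\theta/2$, leaves $v_{k+}$ fixed, and changes $Z\asymp m$ by $O(\theta/d)$. By (5), $|Q^+_{ik}-Q^-_{ik}|\gtrsim\theta/(md)$.

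Guess the bit whose value of $Q_{ik}$ is closer to $Q'_{ik}$. A wrong guess forces an error of at least half this gap. As $\theta\le\delta$, we have $p_0\gtrsim1$. Therefore

$$\mathbb E\|Q'-Q\|_1\gtrsim\frac\theta{md}\,m(m-1)\big(qp_0-m^{-2}\big)\gtrsim\theta.$$

*Corollary 2.1.* Theorem 1 shows that statement 1 implies the other two. If statement 1 fails, $\delta$ is bounded below along a subsequence. Part (ii) then rules out statement 2. Part (i) rules out statement 3, because $\mathbb E\mathcal R^*\to0$ in that setting. ∎

### A.5 Proof of Theorem 3 (Per-Class Counts)

We use the matrix Bernstein inequality (Tropp, 2012). Let $X_r$ be independent, centered $m\times m$ matrices of operator norm at most 1. If both $\|\sum\mathbb EX_rX_r^\top\|_{\rm op}$ and $\|\sum\mathbb EX_r^\top X_r\|_{\rm op}$ are at most $\sigma^2$, then

$$\mathbb P\Big(\big\|\textstyle\sum X_r\big\|_{\rm op}\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).$$

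Apply this to $G$, decomposed over unordered pairs, with $\sigma^2=d$. Together with Claim 1 and $\lambda\ge K_0\log m$, it shows that

$$\mathcal G'=\mathcal G\cap\{\hat\omega=\omega\}\cap\{\|G\|_{\rm op}\le4\sqrt{d\log m}\}$$

fails with probability $O(1/m)$. The loss is bounded, so we work on $\mathcal G'$, which is determined by the instance and part 1 of the sample. In this proof, *small* means having expectation $O(\lambda^{-1/2}+\zeta)$ on $\mathcal G'$.

*Quantities from part 1.* On $\mathcal G'$,

$$a=\bar a+(\ell-\hat\ell)S+(a^\circ-\bar a),\qquad|\hat\ell-\ell|\le|\ell^\circ-\ell|.$$

By Lemma 1 and (8), $|\bar a+(\ell-\hat\ell)S-a^*|_2$ is small.

Entries of $a^\circ-\bar a$ in one column use different rows of $\hat W$. Given the instance, they are independent and centered. Thus

$$\mathbb E\,\frac1m\sum_k\Big(\frac1d\sum_i(a^\circ-\bar a)_{ik}\Big)^2=\frac1d\,\mathbb E|a^\circ-\bar a|_2^2\lesssim\frac{\delta^2}d\le\frac1d+q.$$

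By (6) and Cauchy–Schwarz within each column, $(m^{-1}\sum_k(\hat\gamma_k-\gamma_k)^2)^{1/2}$ is small.

The Poisson variances and (7) show that $|\hat h-h|_2$ is small. As in A.3, so are $m^{-1}\sum_j|c_j-f_j-\bar g|$, $\;|\bar c-\bar f-\bar g|$ and $|\hat Z-Z|/m$.

*The regression.* Condition on the instance and part 1. Let $u^\dagger,v^\dagger$ be the conditional means of the unclipped $\hat u,\hat v$, so that

$$u^\dagger_{ij}=\big(\bar a_{ij}+(\ell-\hat\ell)S_{ij}\big)/\hat\gamma_j.$$

By the bounds above and the computation in (9),

$$y=|u^\dagger-u|_2+|v^\dagger-v|_2+|\hat h-h|_2+|\bar c-\bar f-\bar g|$$

is small. Parts 2 and 3 are independent, so the conditional means of the inner products in (4) lie within $O(y+y^2)$ of $P$ and $P'$.

It remains to bound their fluctuations. Each argument of an inner product is an affine function of the light entries of $\hat W$ in its part. These entries are independent with variance $O(1/\lambda)$, and the linear part has Euclidean operator norm $O(\|G\|_{\rm op})$. Each argument therefore has covariance at most $\sigma_0^2I$, where

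$$\sigma_0^2\lesssim d\log m/\lambda\lesssim d,$$

and it is supported on $N\le2md$ cells. For independent vectors $X,Y\in\mathbb R^N$ with such covariances,

$$\operatorname{Var}(X\cdot Y)\le\sigma_0^2\big(\|\mathbb EX\|^2+\|\mathbb EY\|^2\big)+N\sigma_0^4.$$

Dividing by $(md)^2$, each inner product has conditional variance $O((1+y)^2/m+q)$.

When $y\le1$, these bounds control $|\phi-\bar f|$ as in A.3. When $y>1$, we have $\min\{1,|\phi-\bar f|\}\le y$. Hence $\min\{1,|\phi-\bar f|\}$ is small. Because $\hat f_j$ is clipped, $m^{-1}\sum_j|\hat f_j-f_j|$ is small too.

Finally, (5) gives $\eta_k=u_{+k}(f_k+\gamma_kv_{k+})/Z$. Comparing this with $\hat\eta_k=(\hat f_k+\hat\gamma_k)/\hat Z$, using (6) and $Z,\hat Z\ge m/K$, shows that $\sum_k|\hat\eta_k-\eta_k|$ is small. ∎
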